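\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\mathit{len}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\hot}{\mathrm{hot}}
\newcommand{\cold}{\mathrm{cold}}
\begin{document}
\title{Scheduling many types of jobs with convex batch times: a PTAS for uniform machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling many types of jobs with convex batch times}
\institute{}
\maketitle

\begin{abstract}
We study makespan minimization for any number of job types on machines that slow down while they stay with one type. A maximal run of jobs of one type is a batch. On uniform machines, a batch of $x$ jobs of type $j$ takes time $k_vc_j(x)$ on machine $v$, where $c_j$ is any positive, nondecreasing, convex function. We give a polynomial time approximation scheme for this problem, even when the numbers of jobs are written in binary. It rests on a structure theorem: at the loss of a factor $1+\eps$, only one type ever runs in long batches. On unrelated machines whose convex batch times grow at most like $x^\gamma$, we show that the best polynomial time ratio is $2^{\Theta(\gamma)}$ as $\gamma$ grows, unless $P=NP$. In particular, the quadratic model of Cao and Jin has a constant-factor approximation for any number of types.
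\end{abstract}

\section{Introduction}

There are $p$ machines and $d$ types of jobs, with $n_j\geq 1$ identical jobs of type $j$. Each machine runs a sequence of \emph{batches}. A batch is a nonempty group of jobs of one type, its \emph{length} is the number of its jobs, and adjacent batches have different types. A batch of type $j$ and length $x$ occupies machine $v$ for $c_{vj}(x)$ time units. Each $c_{vj}$ is positive, nondecreasing and convex on $\{1,\ldots,n_j\}$. The goal is to run all jobs with minimum makespan.

The numbers $n_j$ are given in binary, and the values $c_{vj}(x)$ are rationals computable in time polynomial in the input size $|I|$. A schedule is reported by saying how many batches of each type and length every machine receives.

Cao and Jin \cite{CaoJin} introduced this model for overheating machines. They treat $d=2$ with batch times $t_{vj}+k_{vj}x^2$ or $t_{vj}+k_{vj}x$, and solve it exactly in time polynomial in the number of jobs. We ask how well it can be solved when $d$ is part of the input. The problem is then strongly NP-hard, since it contains $P||C_{\max}$. It also lacks a property on which approximation schemes usually rely: removing a job can increase the load of a machine, by any factor, because two batches merge. So a job is both work to be done and a separator that other types compete for.

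Our main result concerns \emph{uniform machines}, where $c_{vj}(x)=k_vc_j(x)$. For every $\eps>0$ we compute a $(1+\eps)$-approximate schedule in time
$$(p/\eps)^{O(\eps^{-2}\log^2(1/\eps))}\cdot |I|^{O(1)}$$
(Theorem~\ref{thm:main}). No bound on the growth of $c_j$ is needed. The theorem covers quadratic and linear times with an overhead that scales with the machine, and also functions that rise arbitrarily steeply beyond some length.

The key step is Theorem~\ref{thm:structure}. Call a batch long if it costs more than $1/\eps$ times a single job of its type. If two types both have long batches, then jobs of the cheaper type can break up the batches of the other at almost no cost. Hence one type can be made responsible for all long batches. Every other type is then confined to a narrow range of batch sizes, which makes dynamic programming possible.

We also determine what happens without uniformity. Suppose that $c_{vj}(y)\leq(y/x)^\gamma c_{vj}(x)$ whenever $x\leq y$. Then ratio $6\cdot10^\gamma$ is achievable, while a ratio below $(3/2)^\gamma/3$ is NP-hard (Theorem~\ref{thm:unrelated}). The batch times of \cite{CaoJin} have $\gamma=2$; we have not optimized the constant. Finally, for general convex $c_j$, adding to uniform machines one overhead that does not scale with $k_v$ already makes every ratio below $2$ NP-hard (Theorem~\ref{thm:overhead}).

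\subsection{Related works}

With one job per type, our two settings are $Q||C_{\max}$ and $R||C_{\max}$. The first has a PTAS by Hochbaum and Shmoys \cite{HS} and an efficient PTAS by Jansen \cite{Jansen}. We borrow from \cite{HS} the guess of the makespan and the sweep over sizes with a bounded window. The second has a $2$-approximation and is NP-hard to approximate below $3/2$, by Lenstra et al.\ \cite{LST}.

Linear batch times with nonnegative overheads give scheduling with setup times. Jansen et al.\ \cite{JKMR} give efficient schemes on identical machines, including for splittable jobs. Jansen, Maack and M\"acker \cite{JMM} give a PTAS on uniform machines. For splittable jobs on unrelated machines, Correa et al.\ \cite{Correa} reach ratio $1+\phi\approx2.618$. In all these models two batches of one type can be merged for free, so separators play no role.

Exact algorithms are known for few types. Goemans and Rothvoss \cite{GR} solve $P||C_{\max}$ with binary multiplicities for fixed $d$, and Koana and Kumabe \cite{KK} show fixed-parameter tractability. On uniform machines the problem is NP-hard with six types, by Kouteck\'y and Zink \cite{KZ}. For strictly convex batch times in the present model, the only earlier result we know is \cite{CaoJin}. That algorithm is exact, so ours do not replace it when $d=2$.

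Section~\ref{sect:one} collects three facts about a single machine. Section~\ref{sect:multi} gives the approximation scheme and then turns to unrelated machines.

\section{The one machine case}\label{sect:one}

Fix a machine and write $c_j$ for its batch functions. We call $c_j(x)$ the \emph{size} of a batch, and the total size on the machine its \emph{load}. A \emph{pair} consists of two batches of different types.

\begin{lemma}\label{lemma:order}
For a collection of $S$ batches, the following are equivalent.
\begin{enumerate}
\item It can be ordered so that adjacent batches have different types.
\item No type has more than $(S+1)/2$ batches.
\item It splits into pairs and at most one further batch, called the \emph{single}.
\end{enumerate}
Moreover, a pair can be appended to any valid sequence.
\end{lemma}

\begin{proof}
Clearly 1 implies 2. Assume 2. If $S$ is odd, set aside one batch of a most frequent type. Now $2m$ batches remain and no type has more than $m$. List them type by type, and pair position $i$ with position $i+m$. This gives 3.

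One of the two batches of a pair differs in type from the last batch of a given sequence, so the pair can be appended. Starting from the single, we see that 3 implies 1. \qed
\end{proof}

\begin{definition}
Let $\len_j(\beta)$ be the largest $x\leq n_j$ with $c_j(x)\leq\beta$, or $0$ if there is none. Let $\bar c_j$ be the piecewise linear interpolation of $c_j$, extended by the value $c_j(1)$ on $[0,1]$. For $0\leq a\leq n_j$ and $1\leq s\leq n_j$, put
$$\cost_j(a,s)=s\cdot\bar c_j(a/s),\qquad \cost_j(0,0)=0.$$
\end{definition}

The convexity in the next lemma is proved for quadratic times in \cite[Lemma~2]{CaoJin}.

\begin{lemma}\label{lemma:cost}
The least total size of $s$ batches of type $j$ holding at least $a$ jobs is $\cost_j(a,s)$. It is attained by dividing $\max(a,s)$ jobs as evenly as possible. It is nondecreasing in $a$ and convex in $s$.
\end{lemma}

\begin{proof}
The function $\bar c_j$ is convex and nondecreasing, which gives the lower bound and the monotonicity. The even division attains the bound because $\bar c_j$ is linear between consecutive integers. Finally, $\bar c_j(y)$ is a maximum of affine functions $\mu y+\nu$, so $\cost_j(a,s)$ is a maximum of linear functions $\mu a+\nu s$. \qed
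\end{proof}

From now on $1/\eps\geq16$ is an integer. Let $q_j=\len_j(c_j(1)/\eps)\geq1$. A batch of type $j$ is \emph{long} if its length exceeds $q_j$. To \emph{cut} a long batch of length $x$, we take one job of a type $i\neq j$ with $c_i(1)\leq c_j(1)$. We replace the batch by three batches: $q_j$ jobs of type $j$, the job of type $i$, and the other $x-q_j$ jobs. The sequence stays valid. The first two new batches are not long, and we regard the third as the continuation of the old batch.

\begin{lemma}\label{lemma:cut}
Suppose a batch of type $j$ and length $x$ undergoes any sequence of cuts and removals of jobs, and stays nonempty. In total these steps add at most $4\eps c_j(x)$ to the load.
\end{lemma}

\begin{proof}
Removals add nothing. By convexity, $c_j(q_j)+c_j(y-q_j)\leq c_j(1)+c_j(y-1)$ for $y>q_j$. So one cut, including the inserted job, adds at most $2c_j(1)$. There are at most $(x-1)/q_j$ cuts. If there is one at all, then $x\geq q_j+1$, and
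$$\frac{c_j(x)-c_j(1)}{x-1}\geq\frac{c_j(q_j+1)-c_j(1)}{q_j}>\frac{(1/\eps-1)\,c_j(1)}{q_j}.$$
Hence $2c_j(1)(x-1)/q_j\leq\frac{2\eps}{1-\eps}c_j(x)\leq4\eps c_j(x)$. \qed
\end{proof}

\section{Multiple machines case}\label{sect:multi}

Until Section~\ref{sect:unrelated} the machines are uniform. Sizes and loads refer to the common functions $c_j$. Put $K=\eps^{-2}\log^2(1/\eps)$.

\begin{theorem}\label{thm:main}
On uniform machines with positive, nondecreasing, convex batch functions, a schedule of makespan at most $1+\eps$ times the optimum can be computed in time $(p/\eps)^{O(K)}|I|^{O(1)}$.
\end{theorem}

\subsection{Algorithm}

Let $L$ be a trial makespan. The \emph{capacity} of machine $v$ is $C_v=L/k_v$. We rescale sizes and capacities by a common factor so that a fastest machine, the \emph{top} machine, has capacity $U=p/\eps^6$. Machine $v$ is \emph{fast} if $C_v\geq\eps^{-5}$ and \emph{slow} otherwise. The slow machines have total capacity at most $\eps U$.

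\begin{definition}
For a type $h$, a schedule is \emph{$h$-normal} if
\begin{enumerate}
\item every long batch has type $h$;
\item every slow machine $v$ is empty or runs one batch, of type $h$ and size at most $C_v$;
\item every fast machine $v$ has load at most $(1+2\eps)(1+4\eps)C_v$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:structure}
If some schedule has makespan at most $L$, then an $h$-normal schedule exists for some type $h$.
\end{theorem}

\begin{theorem}\label{thm:dp}
Given $L$ and $h$, an algorithm with running time $(p/\eps)^{O(K)}|I|^{O(1)}$ finds a schedule with loads at most $(1+12\eps)C_v$ whenever an $h$-normal schedule exists.
\end{theorem}

These two theorems give Theorem~\ref{thm:main}. With $k=\min_vk_v$, the optimum lies between $k\min_jc_j(1)$ and $k\sum_jc_j(n_j)$. Cover this range by a geometric sequence of ratio $1+\eps$, which has $|I|^{O(1)}/\eps$ terms. Run Theorem~\ref{thm:dp} for every term $L$ and every type $h$, and keep the best schedule. Its ratio is at most $(1+\eps)(1+12\eps)$. It remains to divide $\eps$ by a constant.

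\subsection{Proof of Theorem~\ref{thm:structure}}

Start with a schedule whose loads are at most $C_v$. Split the batches of each slow machine as in Lemma~\ref{lemma:order}, and append the pairs to the top machine. Every slow machine now runs at most one batch.

Call a batch \emph{exceptional} if it is long or lies on a slow machine. Suppose there are exceptional batches $P$ and $Q$ of different types $i$ and $j$, named so that $c_i(1)\leq c_j(1)$. Take one job out of $P$. This keeps the sequence of $P$ valid, since $P$ either has at least two jobs or is alone on its machine. Use the job as follows.
\begin{itemize}
\item If $Q$ is on a fast machine, then it is long. Cut it with the job.
\item If $Q$ is on a slow machine, then $Q$ and the job form a pair. Append this pair to the top machine.
\end{itemize}
Repeat as long as possible. No step increases the number of jobs on slow machines. A step that leaves this number unchanged decreases the number of jobs in long batches. So the process ends, and then all exceptional batches have one type $h$. If none is left, any $h$ will do.

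Batches that stay on slow machines only shrink. When $Q$ leaves a slow machine $v$, its partner is no larger than $Q$. So $v$ causes at most $2C_v$ of size to be appended to the top machine, and the total is at most $2\eps U$. Thus the batches that start on, or are appended to, a fast machine $v$ have total size at most $(1+2\eps)C_v$. By Lemma~\ref{lemma:cut}, the cuts multiply this by at most $1+4\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:dp}}

We give type $h$ the colour \emph{hot} and all other types the colour \emph{cold}. A cold type is \emph{light} if $c_j(1)\leq1/\eps$ and \emph{heavy} otherwise. A batch on a fast machine is \emph{dust} if its type is light, or if it is hot and has size at most $\eps^{-2}$. The other batches on fast machines are \emph{solid}.

In an $h$-normal schedule, dust has size at most $\eps^{-2}$ and solid batches have size above $1/\eps$. So there are only polynomially many solid batches, and we describe them by a \emph{plan}. There may be exponentially many dust batches, and we describe them by one number per type.

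\paragraph{Shapes and roles.}
Let $G$ be the set of integers $i\cdot2^e\leq2U$ with $e\geq0$ and $1/\eps\leq i<2/\eps$. Rounding a solid size up to $G$ multiplies it by at most $1+\eps$. For $\beta\in G$, a \emph{shape} with \emph{lead} $\beta$ is one of the following.
\begin{itemize}
\item A \emph{closed pair} has two slots, of sizes $\beta$ and $\beta'\in G$ with $\eps^2\beta\leq\beta'\leq\beta$.
\item An \emph{open pair} has one slot of size $\beta$. It also has a \emph{request} of size $\beta$ and of a specified colour.
\item A \emph{single} has one slot of size $\beta$.
\end{itemize}
Write $|\sigma|$ for the total size of the slots of shape $\sigma$. A request will be answered by a batch of its colour that is either dust or a much smaller solid batch. A solid batch used in this way is a \emph{rider}.

There is one \emph{role} for each slot of each shape, and one rider role for each size in $G$. Let $\beta_r$ be the size of role $r$. A heavy type $j$ may take role $r$ if $c_j(1)\leq\beta_r\leq2c_j(1)/\eps$. The hot type may take $r$ if $c_h(1)\leq\beta_r$ and $r$ is not the slot of an open pair with a hot request.

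\paragraph{Plans.}
A plan consists of the following nonnegative integers, where $v$ ranges over the fast machines.
\begin{itemize}
\item $N_\sigma$ is the number of copies of shape $\sigma$.
\item $y_{v\sigma}$ counts the copies fixed on machine $v$. It is $0$ unless the lead of $\sigma$ lies in $[\eps^2C_v,2C_v]$.
\item $Y_\sigma$ counts the other copies, which we call \emph{loose}. It is $0$ for singles.
\item $z_{v\chi}$ counts requests of colour $\chi$ and size $C_v$ made by machine $v$ itself.
\item $x_{jr}$ counts the batches of the hot or heavy type $j$ in role $r$. It is $0$ unless $j$ may take $r$.
\end{itemize}
Put $B_v=\lceil(1+8\eps)C_v\rceil\leq2C_v$ and $e_v=B_v-\sum_\sigma|\sigma|y_{v\sigma}$. We require:
\begin{enumerate}
\item[(P1)] For each $v$, we have $e_v\geq0$, and the singles fixed on $v$ and the requests made by $v$ itself number at most one in total.
\item[(P2)] $N_\sigma=Y_\sigma+\sum_vy_{v\sigma}=\sum_jx_{jr}$ for each slot $r$ of $\sigma$. If $\sigma$ has two slots $r,r'$, then $x_{jr}+x_{jr'}\leq N_\sigma$ for each $j$.
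\item[(P3)] $\sum_rx_{jr}\leq n_j\leq\sum_rx_{jr}\len_j(\beta_r)$ for each heavy $j$.
\item[(P4)] For each colour and each $\beta\in G$, the riders of size at least $\beta$ are no more numerous than the requests of size above $\beta/\eps^2$.
\item[(P5)] For each $\beta\in G$,
$$\sum_{\sigma\text{ with lead}\,\geq\beta}|\sigma|Y_\sigma\ \leq\sum_{v:\,C_v>\beta/\eps^2}e_v.$$
\end{enumerate}
The \emph{summary} of a plan is $(w_\hot,w_\cold,F,m)$. Here $w_\chi$ is the number of requests minus the number of riders of colour $\chi$, and
$$F=\sum_ve_v-\sum_\sigma|\sigma|Y_\sigma,\qquad m=\sum_rx_{hr}.$$
The \emph{value} of the plan is $\Lambda=\sum_rx_{hr}\len_h(\beta_r)$. By (P1) and (P5), $\sum_\sigma|\sigma|N_\sigma\leq2pU$. Together with (P4), this bounds all variables and all entries of the summary by $M=3pU$. The value may be exponentially large.

\paragraph{Dust choices.}
Fix a summary and a value. Let $A_j=n_j$ for light $j$, and let
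$$A_h=\max\Big(0,\ n_h-\Lambda-\sum_{v\text{ slow}}\len_h(C_v)\Big).$$
A \emph{dust choice} gives an integer $s_j\geq0$ to each light type and to $h$, subject to:
\begin{enumerate}
\item[(D1)] $A_j\leq s_j\len_j(\eps^{-2})$ and $s_j\leq n_j$ for all these types. Also $w_\hot\leq s_h\leq n_h-m$, and $s_h=0$ if $\len_h(\eps^{-2})=0$.
\item[(D2)] The numbers $s_j$ for light $j$, together with the number $s_h-w_\hot+w_\cold$, have an even sum, and none exceeds half of this sum.
\end{enumerate}
Its \emph{volume} is $\sum_j\cost_j(A_j,s_j)$. Increasing $\Lambda$ keeps a dust choice valid and does not increase its volume.

\begin{lemma}\label{lemma:complete}
If an $h$-normal schedule exists, then some plan has a dust choice of volume at most $F$.
\end{lemma}

\begin{proof}
Round the solid sizes up to $G$. As $(1+\eps)(1+2\eps)(1+4\eps)\leq1+8\eps$, each fast machine $v$ now has load at most $B_v$. Split its batches into pairs and at most one single.

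A pair of solid batches of sizes $\beta\geq\beta'\geq\eps^2\beta$ becomes a closed pair. Any other pair containing a solid batch becomes an open pair: its largest solid batch takes the slot, and the partner answers the request. Such a copy of a shape is fixed on $v$ if its lead is at least $\eps^2C_v$, and is loose otherwise. A solid single of size at least $\eps^2C_v$ is fixed on $v$. Any other single answers a request made by $v$.

Conditions (P1) and (P2) are immediate. All batches of a heavy type lie on fast machines and are not long, so their roles are allowed and (P3) holds. A rider of size $\beta$ answers a request of size above $\beta/\eps^2$, which gives (P4). The loose copies and the dust on $v$ have total size at most $e_v$. This gives (P5), and shows that all dust has total size at most $F$.

Let $s_j$ be the number of dust batches of type $j$. They hold at least $A_j$ jobs, and exactly $w_\chi$ requests of colour $\chi$ are answered by dust. So (D1) holds, and the volume is at most $F$ by Lemma~\ref{lemma:cost}.

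For (D2), form one group for each light type, consisting of its batches. Form one more group from the $s_h-w_\hot$ hot dust batches that answer no request and the $w_\cold$ cold requests answered by dust. The schedule matches every member of a group with a member of another group, which gives (D2). \qed
\end{proof}

\begin{lemma}\label{lemma:sweep}
In time $M^{O(K)}|I|^{O(1)}$ one can list all summaries of plans, each with a plan of maximum value.
\end{lemma}

\begin{proof}
Give each fast machine the key $C_v$ and each heavy type the key $c_j(1)$, rounded up to $G$. If some $c_j(1)$ is too large for this, no plan exists. Sweep $\beta$ through $G$ in decreasing order. The \emph{window} is $G\cap[\eps^5\beta,\beta/\eps^5]$. A shape is in the window if its lead is, and a rider role if its size is. The window holds $O(\eps^{-1}\log(1/\eps))$ sizes, hence $O(K)$ shapes and roles.

When a shape or rider role enters the window, we choose its variables $N_\sigma$, $Y_\sigma$ and $x_{hr}$. At position $\beta$ we then handle the machines and heavy types of key $\beta$, one at a time, choosing all variables of each. These variables concern only the window. Indeed, a machine uses leads in $[\eps^2C_v,2C_v]$, and a heavy type uses leads and rider sizes in $[c_j(1),2c_j(1)/\eps^3]$. So (P1), (P3) and the inequalities in (P2) can be checked when the variables are chosen.

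Each term of (P4) and (P5) counts for all grid sizes up to some threshold. We book the term, with its sign, at the largest size for which it counts, if there is one. The state of the dynamic program records:
\begin{itemize}
\item the variables $N_\sigma,Y_\sigma,x_{hr}$ and the partial sums of (P2) in the window;
\item for (P5) and each colour of (P4), the amount booked at each size of $G\cap[\eps^8\beta,\beta/\eps^5]$, and the total booked above this range;
\item the partial sums of the four entries of the summary.
\end{itemize}
Every new term is booked inside the recorded range. Once a size leaves the window, no later choice affects its constraints in (P2), (P4) and (P5), and we check them then. The remaining sizes are checked at the end.

A state consists of $O(K)$ integers of absolute value at most $M$, and each step chooses $O(K)$ such integers. For each state we keep a partial plan of maximum value. \qed
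\end{proof}

\begin{lemma}\label{lemma:dust}
Given a summary and a value, one can find in time $(M|I|)^{O(1)}$ a dust choice of volume at most $F+1$, provided one of volume at most $F$ exists.
\end{lemma}

\begin{proof}
Each number in (D2) is determined by one $s_j$; call it the \emph{count} of type $j$. An \emph{option} for $j$ consists of a parity and a budget, which is a multiple of $1/d$ in $[0,F+1]$. By Lemma~\ref{lemma:cost}, the $s_j$ that satisfy (D1) and whose cost is within the budget form an interval, which binary search finds. So the possible counts of the given parity are $l_j,l_j+2,\ldots,u_j$. Discard options with no possible count.

Fix one option per type so that the parities have an even sum, and let $i$ be a type with the largest $l_i$. We claim that (D2) can be met if and only if
\begin{equation}\label{eqn:dust}
l_i\leq\sum_{j\neq i}u_j.
\end{equation}
Necessity is clear. For sufficiency, start with the counts $l_j$. Only type $i$ can exceed half of the sum. If it does, raise the other counts in steps of $2$ until their sum equals $l_i$. This is possible by parity and (\ref{eqn:dust}).

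Now try every type $i$ and every option for it. Keep for the other types only the options with $l_j\leq l_i$. Maximize $\sum_{j\neq i}u_j$ subject to even total parity and total budget at most $F+1$, by dynamic programming over the budget and the parity. Accept if (\ref{eqn:dust}) holds. Rounding at most $d$ costs up to multiples of $1/d$ adds at most $1$, so a dust choice of volume at most $F$ leads to acceptance. \qed
\end{proof}

\begin{lemma}\label{lemma:sound}
From a plan and a dust choice of volume at most $F+1$, one can build in time $(M|I|)^{O(1)}$ a schedule with loads at most $(1+12\eps)C_v$.
\end{lemma}

\begin{proof}
\emph{Batches.} By (P3), the jobs of a heavy type can be divided among its roles so that each batch is nonempty and no larger than its role. For the light types and $h$, divide $\max(A_j,s_j)$ jobs evenly into $s_j$ dust batches. By (D1) each has size at most $\eps^{-2}$. The number of hot jobs left is at least $m$, because $s_h\leq n_h-m$ and $\Lambda\geq m$. It is at most $\Lambda+\sum_{v\text{ slow}}\len_h(C_v)$. So these jobs fit into the hot roles and the slow machines, with every role nonempty.

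\smallskip\noindent\emph{Pairs.} Consider a closed pair $\sigma$ with slots $r,r'$. We match the $N_\sigma$ batches in role $r$ to those in role $r'$ so that matched types differ. Hall's condition holds: a set containing two types is adjacent to everything, and a set of one type $j$ has $N_\sigma-x_{jr'}\geq x_{jr}$ neighbours.

Take the riders by decreasing role size. By (P4), a rider in a role of size $\beta$ finds an unused request of its colour and of size above $\beta/\eps^2$. Answer the remaining $w_\hot$ hot requests with hot dust. Form groups from the remaining dust and cold requests, as in the proof of Lemma~\ref{lemma:complete}. By (D2) and Lemma~\ref{lemma:order}, their members can be perfectly matched across groups. This answers each remaining cold request with a light batch, and arranges the other dust in pairs.

Every open pair now has two different types. If its request is hot, its slot is cold. If it is answered by a light batch, its slot is not light. If it is answered by a heavy rider, the two role sizes differ by a factor above $\eps^{-2}$, whereas those of one heavy type differ by at most $2/\eps$.

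\smallskip\noindent\emph{Machines.} Put the fixed copies on their machines. A batch answering a request made by $v$ becomes the single of $v$; its size is at most $\eps^2C_v$.

Give a copy of shape $\sigma$ the \emph{weight} $|\sigma|$, and add the size of its dust batch, if any, when the lead is below $\eps^{-3}$. Copies with such a lead are loose. A pair of two dust batches weighs its size. In an open pair of lead $\beta\geq\eps^{-3}$, the answering batch has size at most $\eps\beta$, and the same bound holds for a rider at any lead. Hence every true size is at most $1+\eps$ times the weight.

Give machine $v$ an allowance of $e_v$, and the top machine one unit more. First take the loose copies of lead $\beta\geq\eps^{-3}$, by decreasing lead. Put each on a machine with $C_v>\beta/\eps^2$ on which the weight added so far is below the allowance. Such a machine exists by (P5). Then put each remaining pair on any fast machine that is below its allowance. This is possible because the total weight to be added is at most $\sum_\sigma|\sigma|Y_\sigma+F+1=\sum_ve_v+1$.

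Each pair added to $v$ weighs at most $2\eps^2C_v$. So the load of $v$ is at most
$$(1+\eps)(B_v+1+2\eps^2C_v)+\eps^2C_v\leq(1+12\eps)C_v.$$
By (P1) and Lemma~\ref{lemma:order}, the batches of $v$ can be ordered validly.

Finally, the dust of one type has at most two lengths. If equal batches are listed consecutively, the matching of Lemma~\ref{lemma:order} yields polynomially many runs of identical pairs. Each run is placed with at most one division per machine. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dp}]
Apply Lemma~\ref{lemma:dust} to every summary listed by Lemma~\ref{lemma:sweep}, with its maximum value. If an $h$-normal schedule exists, one call succeeds by Lemma~\ref{lemma:complete}, since a larger value only helps. Lemma~\ref{lemma:sound} then gives the schedule. The time bound follows from $M=3p^2/\eps^6$. \qed
\end{proof}

\subsection{The unrelated case}\label{sect:unrelated}

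We return to arbitrary positive, nondecreasing, convex functions $c_{vj}$. They have \emph{growth} $\gamma$ if $c_{vj}(y)\leq(y/x)^\gamma c_{vj}(x)$ for all $1\leq x\leq y\leq n_j$.

\begin{theorem}\label{thm:unrelated}
Let $\gamma$ be a positive integer.
\begin{enumerate}
\item Instances of growth $\gamma$ have a polynomial time $6\cdot10^\gamma$-approximation.
\item For $\gamma\geq3$, a ratio below $(3/2)^\gamma/3$ is NP-hard, even if $c_{vj}(x)=k_{vj}x^\gamma$.
\end{enumerate}
\end{theorem}

We use a standard consequence of the integrality of network flows; compare \cite{Knuth,ST}. Let every vertex of a bipartite graph order its edges. Then any nonnegative edge weights can be rounded up or down to integers, in polynomial time, so that every prefix sum at every vertex is also rounded up or down. The idea of doubling a fractional solution to make up for a lost piece appears in \cite{Correa}. The reduction adapts the matching gadget of \cite{LST,BD}.

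\begin{proof}
1. For a trial makespan $L$, consider real variables $s_{vj},a_{vj}\geq0$ with
$$s_{vj}\leq a_{vj}\leq s_{vj}\len_{vj}(L),\qquad\sum_va_{vj}=n_j,$$
$$2s_{vj}\leq1+\sum_is_{vi},\qquad\sum_js_{vj}\,\bar c_{vj}(a_{vj}/s_{vj})\leq L,$$
where terms with $s_{vj}=0$ vanish. A schedule of makespan at most $L$ gives a solution, with $s_{vj}$ batches and $a_{vj}$ jobs of type $j$ on $v$. Each term of the last sum is a maximum of linear functions, and a maximizing one is found from $\lfloor a_{vj}/s_{vj}\rfloor$. So the ellipsoid method solves the system in polynomial time. We turn a solution into a schedule of makespan at most $5\cdot10^\gamma L$. Trying values of $L$ in steps of ratio $6/5$ then proves the claim.

For $s_{vj}>0$, draw an edge $vj$ and put $x_{vj}=a_{vj}/s_{vj}\in[1,n_j]$ and $\pi_{vj}=c_{vj}(\lfloor x_{vj}\rfloor)\leq L$. Machines order their edges by decreasing $\pi_{vj}$, and types by decreasing $x_{vj}$. Round the weights $s_{vj}$ to $b_{vj}$, and separately round $2s_{vj}$ to $u_{vj}$. Prefix sums change by less than $1$, so summation by parts gives
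$$\sum_j(b_{vj}+u_{vj})\pi_{vj}\leq2L+3L,\qquad\sum_vu_{vj}x_{vj}\geq2n_j-n_j.$$
Also $\sum_vb_{vj}\leq\lceil\sum_vs_{vj}\rceil\leq n_j$. We can therefore distribute the jobs of type $j$ so that $v$ gets between $b_{vj}$ and $\max(b_{vj},u_{vj}\lceil x_{vj}\rceil)$ of them. This is at most $\lceil2s_{vj}\rceil\lceil x_{vj}\rceil$.

Fix $v$ and drop it from the notation. Give each type present on $v$ a number $m_j=\max(1,b_j)$ of batches. Then $m_j\leq b_j+u_j$ and $\lceil2s_j\rceil\leq4m_j$. If some type has $m_j>1+\sum_{i\neq j}m_i$, lower $m_j$ to this value, so that Lemma~\ref{lemma:order} applies. Since $\sum_ib_i\geq\lfloor2s_j-1\rfloor$, the lowered value satisfies
$$m_j\geq\lfloor2s_j\rfloor-\lceil s_j\rceil\geq\lfloor2s_j\rfloor/2-1.$$
Thus $\lceil2s_j\rceil\leq5m_j$ in all cases. Dividing the jobs evenly gives batches of length at most $5\lceil x_j\rceil\leq10\lfloor x_j\rfloor$. Each takes time at most $10^\gamma\pi_j$, and the total is at most $5\cdot10^\gamma L$.

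\smallskip\noindent
2. We reduce from three-dimensional matching \cite{GJ} on sets $X,Y,Z$ of equal size, where every element lies in some triple. Each element of $Y\cup Z$ gives one \emph{item} of worth $1$. An element of $X$ lying in $\delta$ triples gives $\delta-1$ items of worth $2$. Each item is a type with one job, and each triple is a type too.

For every triple $T$ and every item $g$ of an element of $T$, create a machine. If $g$ has worth $a$, the coefficients $k_{vj}$ of this machine are $a^{-\gamma}$ for $T$, $1$ for $g$, and $2^\gamma$ for all other types. The number of jobs of type $T$ is $2$ plus the total worth of the items of its elements.

Suppose there is a perfect matching. Give each matched triple its two items of worth $1$, and each other triple an item of worth $2$. Machine $(T,g)$ runs one $T$-batch of length $a$. If $g$ was given to $T$, it then runs $g$ and a second such batch. All jobs are run, and the makespan is at most $3$.

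Suppose instead that some schedule has makespan below $(3/2)^\gamma$. Then machine $(T,g)$ runs only $T$ and $g$, and its $T$-batches have length at most $a$. It has at most two of them, and two only if it runs $g$. So the machines of each triple run items of total worth at least $2$. For each element of $X$, some triple containing it has no item of worth $2$, and hence has both of its items of worth $1$. These triples form a perfect matching. \qed
\end{proof}

In Theorem~\ref{thm:main} an overhead is part of $c_j$, so it scales with $k_v$. For general convex functions this assumption cannot be dropped.

\begin{theorem}\label{thm:overhead}
For batch times $1+k_vc(x)$, with one positive, increasing, convex function $c$ shared by all types, every constant rat
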